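\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}

\begin{document}

\title{A short convergence proof for the revised sequential quadratic
  semidefinite programming method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  \noindent In 2022, Okabe, Yamakawa and Fukuda gave a sequential
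  quadratic semidefinite programming (SQSDP) method that finds either a
  complementarity approximate Karush-Kuhn-Tucker (CAKKT) point or an
  infeasible stationary point of the constraint violation. We give a short,
  self-contained proof of their convergence theorem, in which one norm
  estimate and one matrix identity replace the analysis of eigenvalues. The
  statement needs one correction. It is worded for all accumulation points
  of the iterates, whereas the original argument treats those of a specific
  subsequence. We prove the theorem for all of the latter, and we show by a
  polynomial example that the unrestricted wording is false.
\end{abstract}


\section{Introduction}

Our subject is the \emph{nonlinear semidefinite programming} problem
\begin{equation}
  \label{eq:nsdp}
  \tag{NSDP}
  \begin{array}{ll}
    \underset{x \in \R^n}{\mbox{minimize}} & f(x) \\
    \mbox{subject to} & g(x) = 0, \ X(x) \succeq 0,
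  \end{array}
\end{equation}
with smooth data $f \colon \R^n \to \R$, $g \colon \R^n \to \R^m$ and
$X \colon \R^n \to \Sym^d$. Here $\Sym^d$ denotes the real symmetric
matrices of order $d$, and $\succeq$ is the semidefinite order.

Stabilized sequential quadratic programming was introduced by
Wright~\cite{W} for degenerate nonlinear programs. Gill and
Robinson~\cite{GR} gave a globally convergent version, which Yamakawa and
Okuno~\cite{YO} carried over to~\eqref{eq:nsdp}. A degenerate problem may
have no Lagrange multipliers, so convergence is expressed through
\emph{sequential optimality conditions}~\cite{AHV}. One of these, CAKKT, is
due to Andreani, Mart\'inez and Svaiter~\cite{AMS}, who showed that an
augmented Lagrangian method reaches it under a generalized \L{}ojasiewicz
inequality. Versions for semidefinite and symmetric cones are studied
in~\cite{AFHSS,AHRSSS}.

Okabe, Yamakawa and Fukuda~\cite{OYF} revised the method of~\cite{YO} so as
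to obtain CAKKT points. The proof of their main result
\cite[Theorem~4.4]{OYF} imports the analysis of the line search
from~\cite{YO}. It then obtains complementarity by diagonalizing a shifted
constraint matrix, and by treating each eigenvalue in three cases with Weyl's
inequalities. Our proof needs neither individual eigenvalues nor these cases,
and it includes the line search. The only results we quote are elementary
properties of the projection onto the semidefinite cone.

Several ingredients come from earlier work. The use of the \L{}ojasiewicz
inequality to make the penalty term vanish goes back to~\cite{AMS}. Fukuda
and Okabe \cite[Lemma~4.5]{FO} use it to control the multipliers of a pure
penalty function for second-order cones, and our
estimate~\eqref{eq:small} is the counterpart with a multiplier shift. The
nonexpansiveness bound~\eqref{eq:E} appears in \cite[Appendix~A]{OYF}, where
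it serves to bound a gradient, and \eqref{eq:product} appears in~\cite{OYF}
in diagonalized form. The simplification is that a second use
of~\eqref{eq:E} controls the whole multiplier matrix at once. For the line
search we use the classical argument for gradient-related directions
\cite[Section~1.2]{B}. The descent property behind it is due to~\cite{YO};
see also \cite[Lemma~4.1]{YOka} for an analogue of~\eqref{eq:stat}.

Theorem~4.4 of~\cite{OYF} speaks of \emph{any} accumulation point of the
iterates. Its proof, however, takes the point from the so-called V- and
O-iterates if there are infinitely many of them, and from the M-iterates
otherwise. Our Theorem~\ref{thm:main} covers exactly these points, with the
same hypotheses and conclusion. We do not prove the literal wording, because
it is false (Proposition~\ref{prop:example}). The recent Riemannian variant
of Yamakawa and Oka~\cite{YOka} likewise asserts the existence of a suitable
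accumulation point, but we know of no earlier counterexample to the
unrestricted claim.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:method}
recalls the method. The convergence theorem is proved in
Section~\ref{sec:conv}. Section~\ref{sec:example} presents the
counterexample, and Section~\ref{sec:conclusion} concludes.


\section{Preliminaries}
\label{sec:prelim}

We equip $\Sym^d$ with the inner product $\inner{U}{V} := \mathrm{tr}(UV)$.
The Frobenius norm is $\fro{\cdot}$, while $\norm{\cdot}$ is the Euclidean
norm of a vector or the operator norm of a linear map. We write $\nabla g(x)$
for the transposed Jacobian of $g$, $\A(x) \colon \R^n \to \Sym^d$ for the
derivative of $X$ at $x$, and $\A^*(x)$ for its adjoint.

The projection $[U]_+$ of $U \in \Sym^d$ onto the positive semidefinite cone
is obtained by replacing the negative eigenvalues of $U$ with zero. Hence
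$[tU]_+ = t[U]_+$ for $t > 0$, and
\begin{equation}
  \label{eq:proj}
  U + [-U]_+ = [U]_+, \qquad U[U]_+ = [U]_+^2 .
\end{equation}
Like every projection onto a closed convex cone~\cite{M}, it is nonexpansive
and monotone, that is,
\[
  \fro{[U]_+ - [V]_+} \le \fro{U - V}, \qquad
  \inner{[U]_+ - [V]_+}{U - V} \ge 0,
\]
and it is the gradient of the function $U \mapsto \frac12 \fro{[U]_+}^2$.

\subsection{Optimality conditions}

For $y \in \R^m$ and $Z \in \Sym^d$, the Lagrangian
$L(x,y,Z) := f(x) - \inner{g(x)}{y} - \inner{X(x)}{Z}$ has gradient
\[
  \nabla_x L(x,y,Z) = \nabla f(x) - \nabla g(x) y - \A^*(x) Z .
\]

\begin{definition}[{\cite[Definition~2.4]{OYF}, following~\cite{AFHSS}}]
  \label{def:cakkt}
  A feasible point $x^*$ of~\eqref{eq:nsdp} is a \emph{CAKKT point} if there
  are sequences $u_j \to x^*$, $y_j \in \R^m$ and $Z_j \succeq 0$ with
  \[
    \nabla_x L(u_j,y_j,Z_j) \to 0, \qquad
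    \tfrac12 \big( X(u_j) Z_j + Z_j X(u_j) \big) \to 0 .
  \]
\end{definition}

By transposition, the last limit follows from $X(u_j) Z_j \to 0$. The
violation of the constraints is measured by
\[
  P(x) := \tfrac12 \norm{g(x)}^2 + \tfrac12 \fro{[-X(x)]_+}^2,
  \qquad
  \nabla P(x) = \nabla g(x) g(x) - \A^*(x) [-X(x)]_+ .
\]


\section{The revised SQSDP method}
\label{sec:method}

\subsection{The merit function and the subproblem}

For $\sigma > 0$, the merit function of~\cite{OYF} and its gradient are
\begin{align}
  F(x;\sigma,y,Z) & := f(x) + \frac{1}{2\sigma} \norm{\sigma y - g(x)}^2
    + \frac{1}{2\sigma} \fro{[\sigma Z - X(x)]_+}^2, \nonumber \\
  \nabla F(x;\sigma,y,Z) & = \nabla_x L \big( x,\ y - g(x)/\sigma,\
    [Z - X(x)/\sigma]_+ \big). \label{eq:gradF}
\end{align}
Given an iterate $(x_k,y_k,Z_k)$, a parameter $\sigma_k > 0$ and a matrix
$H_k \succ 0$, put $F_k := F(\,\cdot\,;\sigma_k,y_k,Z_k)$ and
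\[
  s_k := y_k - \frac{g(x_k)}{\sigma_k}, \quad
  T_k := Z_k - \frac{X(x_k)}{\sigma_k}, \quad
  M_k := H_k + \frac{\nabla g(x_k) \nabla g(x_k)^\top}{\sigma_k}.
\]
The subproblem is
\begin{equation}
  \label{eq:sub}
  \begin{array}{cl}
    \underset{(\xi,\Sigma) \in \R^n \times \Sym^d}{\mbox{minimize}} &
    \inner{\nabla f(x_k) - \nabla g(x_k) s_k}{\xi}
    + \frac12 \inner{M_k \xi}{\xi} + \frac{\sigma_k}{2} \fro{\Sigma}^2 \\
    \mbox{subject to} & \Sigma \succeq T_k - \A(x_k) \xi / \sigma_k .
  \end{array}
\end{equation}
It is feasible and strongly convex, so it has a unique solution
$(p_k,\Sigma_k)$.

\begin{proposition}
  \label{prop:direction}
  We have $\Sigma_k \succeq 0$ and
  \begin{equation}
    \label{eq:direction}
    \inner{\nabla F_k(x_k)}{p_k} \le - \inner{M_k p_k}{p_k}, \quad
    \norm{\nabla F_k(x_k)} \le
    \Big( \norm{M_k} + \frac{\norm{\A(x_k)}^2}{\sigma_k} \Big) \norm{p_k}.
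  \end{equation}
\end{proposition}

\begin{proof}
  The matrix $\Sigma \succeq U$ of least norm is $U + [-U]_+ = [U]_+$. Thus,
  for fixed $\xi$, the best choice in~\eqref{eq:sub} is
  $\Sigma = [T_k - \A(x_k)\xi/\sigma_k]_+$. Substituting it leaves a
  differentiable function of $\xi$, whose gradient vanishes at $p_k$.
  By~\eqref{eq:gradF}, this says that
  \begin{equation}
    \label{eq:stat}
    \nabla F_k(x_k) = - M_k p_k
    + \A^*(x_k) \big( [T_k - \A(x_k) p_k/\sigma_k]_+ - [T_k]_+ \big).
  \end{equation}
  Monotonicity of the projection now gives the first inequality, and
  nonexpansiveness gives the second.
\end{proof}

\subsection{The algorithm}

Progress is measured by
\[
  r_V := \norm{g(x)} + \max\{0, \lambda_{\max}(-X(x))\}, \qquad
  r_O := \norm{\nabla_x L(x,y,Z)} + \fro{X(x) Z},
\]
and by the functions $r := r_V + r_O$, $\Phi := r_V + \kappa r_O$ and
$\Psi := \kappa r_V + r_O$ of $(x,y,Z)$. Let $\Pi_C$ and $\Pi_D$ be the
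projections onto $C := [-y_{\max}, y_{\max}]^m$ and
$D := \{ Z \in \Sym^d \mid 0 \preceq Z \preceq z_{\max} I \}$.

\begin{algorithm}[{\cite[Algorithm~3.3]{OYF}}]
  \label{alg}
  Fix $\tau, \omega, \beta, \kappa \in (0,1)$, positive numbers $y_{\max}$,
  $z_{\max}$, $\phi_0$, $\psi_0$, $\gamma_0$, $\sigma_0$, and a point
  $(x_0,y_0,Z_0)$. Repeat for $k = 0, 1, \dots$:
  \begin{description}
  \item[Step 1.] If $\nabla F_k(x_k) = 0$, put
    $(x_{k+1}, \bar y, \bar Z) := (x_k, s_k, [T_k]_+)$. Otherwise, pick
    $H_k \succ 0$, solve~\eqref{eq:sub}, and put
    \[
      x_{k+1} := x_k + \beta^{\ell_k} p_k, \quad
      \bar y := s_k - \nabla g(x_k)^\top p_k / \sigma_k, \quad
      \bar Z := \Sigma_k .
    \]
    Here $\ell_k$ is the least integer $\ell \ge 0$ with
    \begin{equation}
      \label{eq:armijo}
      F_k(x_k + \beta^\ell p_k) - F_k(x_k) \le \tau \beta^\ell \Delta_k,
    \end{equation}
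    where $\Delta_k := \max \{ \inner{\nabla F_k(x_k)}{p_k},
    -\omega \norm{p_k}^2 \}$.

  \item[Step 2.] Apply the first rule below whose condition holds. Any of
    $y, Z, \phi, \psi, \gamma$ that the rule does not update keeps its value.
    \begin{itemize}
    \item \emph{V-iterate.} If $\Phi(x_{k+1}, \bar y, \bar Z) \le \phi_k/2$,
      put $(y_{k+1}, Z_{k+1}) := (\bar y, \bar Z)$ and
      $\phi_{k+1} := \phi_k/2$.
    \item \emph{O-iterate.} If $\Psi(x_{k+1}, \bar y, \bar Z) \le \psi_k/2$,
      put $(y_{k+1}, Z_{k+1}) := (\bar y, \bar Z)$ and
      $\psi_{k+1} := \psi_k/2$.
    \item \emph{M-iterate.} If
      \begin{equation}
        \label{eq:test}
        \norm{\nabla F_k(x_{k+1})} \le \gamma_k,
      \end{equation}
      put $\gamma_{k+1} := \gamma_k/2$,
      $y_{k+1} := \Pi_C (y_k - g(x_{k+1})/\sigma_k)$ and
      $Z_{k+1} := \Pi_D ([Z_k - X(x_{k+1})/\sigma_k]_+)$.
    \item \emph{F-iterate.} In the remaining case, update nothing.
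    \end{itemize}

  \item[Step 3.] If \eqref{eq:test} holds, put
    $\sigma_{k+1} := \min \{ \sigma_k/2,\,
    r(x_{k+1},y_{k+1},Z_{k+1})^{3/2} \}$. If not, put
    $\sigma_{k+1} := \sigma_k$.
  \end{description}
\end{algorithm}

The integer $\ell_k$ exists, since \eqref{eq:direction} gives
$\inner{\nabla F_k(x_k)}{p_k} \le \Delta_k < \tau \Delta_k$ whenever
$\nabla F_k(x_k) \ne 0$. As in \cite[Section~4]{OYF}, we study infinite runs.
That is, the stopping tolerance and the iteration limit are disregarded, and
no iterate is an exact KKT triple ($r = 0$). In particular, $\sigma_k > 0$
for all $k$.


\section{Global convergence}
\label{sec:conv}

We work under the hypotheses of \cite[Assumption~4.1]{OYF}.

\begin{assumption}
  \label{ass}
  \mbox{}
  \begin{itemize}
  \item[(a)] The data $f$, $g$, $X$ are of class $C^2$.
  \item[(b)] The sequence $\{x_k\}$ is bounded.
  \item[(c)] There are $\nu_1, \nu_2 > 0$ with $M_k \succeq \nu_1 I$ and
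    $H_k \preceq \nu_2 I$ for all $k$.
  \item[(d)] On some ball around each accumulation point $x^*$ of $\{x_k\}$,
    \begin{equation}
      \label{eq:loj}
      |P(x) - P(x^*)| \le \varphi(x) \norm{\nabla P(x)},
    \end{equation}
    where $\varphi$ is continuous and $\varphi(x^*) = 0$.
  \end{itemize}
\end{assumption}

In (c) we take the constants to be positive and independent of $k$. This is
the intended reading of~\cite{OYF}, since constants depending on $k$ would
impose no condition.

Let $\K_{VO}$ be the set of $k$ for which Step~2 is a V- or O-iterate, and
$\K_M$ the set of $k$ for which it is an M-iterate. The theorem rests on two
lemmas. The first rules out an endless run of F-iterates, and the second does
not involve the algorithm.

\begin{lemma}
  \label{lem:infinite}
  Under Assumption~\ref{ass}, the set $\K_{VO} \cup \K_M$ is infinite.
\end{lemma}

\begin{proof}
  Suppose not, and consider only large $k$. Then \eqref{eq:test} always
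  fails, so $\sigma_k$, $\gamma_k = \gamma$ and $F_k = G$ do not depend on
  $k$, and $\norm{\nabla G(x_k)} > \gamma$. By (a)--(c), the sequences
  $\nabla G(x_k)$, $M_k$ and $\A(x_k)$ are bounded. The first inequality
  in~\eqref{eq:direction} gives $\nu_1 \norm{p_k} \le \norm{\nabla G(x_k)}$,
  so $p_k$ is bounded. The second keeps $\norm{p_k}$ away from zero, so
  \[
    \inner{\nabla G(x_k)}{p_k} \le \Delta_k
    \le - \min\{\nu_1, \omega\} \norm{p_k}^2 \le -\eta
  \]
  for a constant $\eta > 0$. Since $\nabla G$ is uniformly continuous on
  bounded sets, the mean value theorem gives one integer $\ell \ge 0$ such
  that, for all these $k$,
  \[
    G(x_k + \beta^\ell p_k) - G(x_k)
    \le \beta^\ell \big( \inner{\nabla G(x_k)}{p_k} + (1-\tau) \eta \big)
    \le \tau \beta^\ell \Delta_k .
  \]
  Hence $\ell_k \le \ell$ and $G(x_{k+1}) \le G(x_k) - \tau \beta^\ell \eta$.
  Thus $G(x_k) \to -\infty$, which contradicts~(b).
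\end{proof}

\begin{lemma}
  \label{lem:limit}
  Let $f$, $g$, $X$ be of class $C^1$. Consider any sequences with
  $u_j \to x^*$, $0 < \sigma_j \to 0$, $(y_j,Z_j)$ bounded, and
  $\nabla F(u_j;\sigma_j,y_j,Z_j) \to 0$. Then:
  \begin{itemize}
  \item[(i)] $\nabla P(x^*) = 0$.
  \item[(ii)] If $x^*$ is feasible and \eqref{eq:loj} holds around it, then
    $x^*$ is a CAKKT point.
  \end{itemize}
\end{lemma}

\begin{proof}
  Put $W_j := [Z_j - X(u_j)/\sigma_j]_+$. By nonexpansiveness,
  \begin{equation}
    \label{eq:E}
    W_j = [-X(u_j)]_+ / \sigma_j + E_j
    \quad \mbox{with} \quad \fro{E_j} \le \fro{Z_j}.
  \end{equation}
  Inserting this in~\eqref{eq:gradF} gives
  \[
    \nabla F(u_j;\sigma_j,y_j,Z_j)
    = \nabla P(u_j)/\sigma_j + \nabla_x L(u_j,y_j,E_j).
  \]
  So $\nabla P(u_j)/\sigma_j$ is bounded, which proves (i).

  In (ii) we have $P(x^*) = 0$, and \eqref{eq:loj} yields
  $P(u_j)/\sigma_j \le \varphi(u_j) \norm{\nabla P(u_j)}/\sigma_j \to 0$.
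  Using \eqref{eq:E} again,
  \begin{equation}
    \label{eq:small}
    \sqrt{\sigma_j}\, \fro{W_j}
    \le \sqrt{2 P(u_j)/\sigma_j} + \sqrt{\sigma_j}\, \fro{Z_j} \to 0 .
  \end{equation}
  By~\eqref{eq:proj}, $(Z_j - X(u_j)/\sigma_j) W_j = W_j^2$, and therefore
  \begin{equation}
    \label{eq:product}
    X(u_j) W_j
    = \big( \sqrt{\sigma_j}\, Z_j - \sqrt{\sigma_j}\, W_j \big)
      \big( \sqrt{\sigma_j}\, W_j \big) \to 0 .
  \end{equation}
  In view of~\eqref{eq:gradF}, Definition~\ref{def:cakkt} holds with the
  multipliers $y_j - g(u_j)/\sigma_j$ and $W_j \succeq 0$.
\end{proof}

\begin{theorem}
  \label{thm:main}
  Consider a run of Algorithm~\ref{alg} satisfying Assumption~\ref{ass}. Put
  $\K := \K_{VO}$ if this set is infinite, and $\K := \K_M$ otherwise. Then
  $\K$ is infinite, and every accumulation point $x^*$ of
  $\{x_{k+1}\}_{k \in \K}$ is either
  \begin{itemize}
  \item[(i)] a CAKKT point of~\eqref{eq:nsdp}, or
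  \item[(ii)] an infeasible point with $\nabla P(x^*) = 0$.
  \end{itemize}
  In particular, $\{x_k\}$ has an accumulation point of type (i) or (ii), and
  if $\{x_k\}$ converges, its limit is of one of these types.
\end{theorem}

\begin{proof}
  The set $\K$ is infinite by Lemma~\ref{lem:infinite}.

  \medskip\noindent
  \textbf{Case (a)} Let $\K = \K_{VO}$. Note that
  $\kappa r \le \min\{\Phi, \Psi\}$. So if iteration $k$ is the $j$-th
  V-iterate or the $j$-th O-iterate, then
  \[
    \kappa\, r(x_{k+1},y_{k+1},Z_{k+1}) \le 2^{-j} \max\{\phi_0, \psi_0\}.
  \]
  Hence $r_V \to 0$ and $r_O \to 0$ along these triples. The first limit makes
  $x^*$ feasible. The second gives (i), because $Z_{k+1} = \bar Z \succeq 0$
  by Step~1 and Proposition~\ref{prop:direction}.

  \medskip\noindent
  \textbf{Case (b)} Let $\K = \K_M$. The parameters $\sigma_k$ and $\gamma_k$
  never increase, and each M-iterate at least halves them, so both tend to
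  zero. For large $k$, the pair $(y_k,Z_k)$ is either kept or replaced by a
  point of $C \times D$, so it is bounded. By~\eqref{eq:test},
  Lemma~\ref{lem:limit} applies to $(x_{k+1},\sigma_k,y_k,Z_k)$ along any
  subsequence of $\K$ with $x_{k+1} \to x^*$. Thus $x^*$ is stationary for
  $P$, and it is a CAKKT point if it is feasible.
\end{proof}

The proof uses slightly less than Assumption~\ref{ass}: data of class $C^1$
suffice, and \eqref{eq:loj} is needed only at feasible points in Case~(b).


\section{A counterexample for the full sequence}
\label{sec:example}

We now show that $\{x_{k+1}\}_{k \in \K}$ cannot be replaced by $\{x_k\}$ in
Theorem~\ref{thm:main}. Let $n = m = d = 1$ and $X \equiv 1$, so that
$P = g^2/2$. Let $f$ be an even polynomial and $g$ an odd polynomial with
\begin{equation}
  \label{eq:data}
  \begin{array}{llll}
    f(1) = 0, & f'(1) = -3, & & f(2) = f'(2) = 1, \\
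    g(1) = 1, & g'(1) = 0, & g''(1) = 3, & g(2) = g'(2) = 1.
  \end{array}
\end{equation}
To obtain them, apply Hermite interpolation to these data and their mirror
images at $-1$ and $-2$, and take the even and the odd part, respectively.
The problem is feasible, since $g(0) = 0$.

\begin{proposition}
  \label{prop:example}
  Let $\tau \omega \le 1/10$ and $y_{\max} = 1$. For each sufficiently small
  $\sigma_0 > 0$, there is a run of Algorithm~\ref{alg} on this problem that
  satisfies Assumption~\ref{ass} and has
  \[
    x_{2j} = (-1)^{j+1} (1 + 2^{1-j} \sigma_0), \qquad
    x_{2j+1} = 2 (-1)^j \qquad (j = 0, 1, \dots).
  \]
  Its accumulation point $2$ is neither feasible nor stationary for $P$.
\end{proposition}

\begin{proof}
  The verification is in Appendix~A.
\end{proof}

In this run, F-iterates and M-iterates alternate. The M-iterates approach
$\pm 1$, which are stationary for $P$, as Theorem~\ref{thm:main} predicts.
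The F-iterates land on $\pm 2$. Every step decreases the current merit
function, but each M-iterate reverses the sign of $y_k$, which undoes the
decrease.


\section{Conclusion}
\label{sec:conclusion}

The global convergence of the method of Okabe, Yamakawa and Fukuda follows
from a standard line search argument and the three
relations~\eqref{eq:E}--\eqref{eq:product}. The conclusion holds at every
accumulation point treated in their proof, and it can fail at accumulation
points of the F-iterates. When $\K_{VO}$ and $\K_M$ are both infinite,
Lemma~\ref{lem:limit} also covers the subsequences of M-iterates along which
$(y_k,Z_k)$ is bounded. We do not know whether this boundedness can be
dropped.


\section*{Appendix A}

\noindent\textbf{Proof of Proposition~\ref{prop:example}.}
For $\sigma > 0$, put
\[
  G(x) := F(x;\sigma,1,0) = f(x) + \frac{(g(x) - \sigma)^2}{2\sigma},
  \qquad
  G'(x) = f'(x) + \frac{g'(x) (g(x) - \sigma)}{\sigma}.
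\]
By~\eqref{eq:data}, parity and Taylor's formula, we have the following values
as $\sigma \to 0$:
\[
  \renewcommand{\arraystretch}{1.25}
  \begin{array}{c|ccc}
    x & -1 - 2\sigma & 2 & 1 + \sigma \\ \hline
    f(x) & O(\sigma) & 1 & O(\sigma) \\
    f'(x) & 3 + O(\sigma) & 1 & -3 + O(\sigma) \\
    g(x) & -1 + O(\sigma^2) & 1 & 1 + O(\sigma^2) \\
    g'(x) & 6\sigma + O(\sigma^2) & 1 & 3\sigma + O(\sigma^2) \\
    G(x) - 1/(2\sigma) & 1 + O(\sigma) & \sigma/2 & -1 + O(\sigma) \\
    G'(x) & -3 + O(\sigma) & 1/\sigma & O(\sigma)
  \end{array}
\]
Fix $c > 0$ with $|G'(1+\sigma)| \le c\sigma$ for all small $\sigma$, and take
$\phi_0 = \psi_0 = \kappa/2$. Everything below holds for all $\sigma$ under a
fixed threshold, and we take $\sigma_0$ under that threshold.

Suppose that iteration $k$ starts with $\phi_k = \psi_k = \kappa/2$ and
\begin{equation}
  \label{eq:state}
  (x_k, y_k, Z_k, \sigma_k, \gamma_k)
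  = (-1 - 2\sigma,\ 1,\ 0,\ \sigma,\ c\sigma).
\end{equation}
We claim that the next two points can be made equal to $2$ and $1 + \sigma$.

\medskip\noindent
\emph{Directions.} Here $\A = 0$. At a point $x$ with $(y,Z) = (1,0)$,
equation~\eqref{eq:stat} shows that the subproblem returns a prescribed
direction $p \ne 0$ if we choose
\[
  H = - G'(x)/p - g'(x)^2/\sigma,
\]
provided this number is positive. For $x = -1 - 2\sigma$ and
$p = 3 + 2\sigma$, the table gives $H = 1 + O(\sigma)$. For $x = 2$ and
$p = \sigma - 1$, it gives $H = 1/(1-\sigma)$. Both values lie in $[1/2, 2]$,
and $G'(x) \ne 0$ at both points.

\medskip\noindent
\emph{Step sizes.} Each of the two full steps decreases $G$ by
$1 + O(\sigma)$. Condition~\eqref{eq:armijo} with $\ell = 0$ asks for a
decrease of at most $\tau \omega p^2 \le 9/10 + O(\sigma)$. So both full steps
are accepted.

\medskip\noindent
\emph{Updates.} At the points $2$ and $1 + \sigma$ we have
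$r \ge |g| \ge 1/2$, whatever the multipliers. Hence
$\Phi, \Psi \ge \kappa/2$, and no V- or O-iterate occurs. Since
$G'(2) = 1/\sigma > c\sigma$, iteration $k$ is an F-iterate and leaves the
multipliers and parameters unchanged. Since $|G'(1+\sigma)| \le c\sigma$,
iteration $k+1$ is an M-iterate. As $1 - g(1+\sigma)/\sigma \le -1$ and
$\sigma/2 \le (1/2)^{3/2}$, it produces
\[
  (x_{k+2}, y_{k+2}, Z_{k+2}, \sigma_{k+2}, \gamma_{k+2})
  = (1 + \sigma,\ -1,\ 0,\ \sigma/2,\ c\sigma/2).
\]

This is the state~\eqref{eq:state} with $\sigma$ halved and the signs of $x$
and $y$ reversed. Since $F(-x;\sigma,-y,0) = F(x;\sigma,y,0)$, and since $|g|$
and $g'$ are even, the same two steps can now be repeated in mirror image.
Starting from~\eqref{eq:state} with $k = 0$ and $\sigma = \sigma_0$, induction
gives the stated sequence.

Assumption~\ref{ass}(a) and (b) clearly hold, and (c) holds with
$\nu_1 = 1/2$ and $\nu_2 = 2$. For (d), note that $P$ is a nonconstant
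polynomial in one variable. At any $x^*$, the polynomial $P - P(x^*)$ vanishes
to an order one higher than $P'$ does. So $\varphi := |P - P(x^*)|/|P'|$
extends continuously to $x^*$ with value zero, and \eqref{eq:loj} holds.
Finally, $g(2) = 1$ and $P'(2) = g(2) g'(2) = 1$. \qed

\end{document}
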